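# A Computable Second-Order Generalization Bound for Offline Recommender Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Saito bounded the ideal loss of a recommender trained on missing-not-at-random ratings by means of an $\mathcal H\Delta\mathcal H$-divergence, with no use of propensity scores. For matrix factorization with absolute error, this divergence is at least of order $\sqrt{(m+n)/M}$ on every sparse pattern with $m$ users, $n$ items and $M\ge m+n$ ratings. We replace it by the value $\tau$ of a semidefinite program. This value never exceeds a constant times the divergence. It is of order $(m+n)/M$ whenever every propensity is at least a constant fraction of the average. For rank $r\ge3$, allowing a factor $1+\eta$ on the loss terms gives an additive term of order $\eta^{-(r-1)}\tau$. We determine the optimal dependence on $\eta$ for every rank, and give low-degree evidence that no efficient certificate does better.

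## 1 Introduction

A recommender is judged on all user–item pairs, but it learns only from the ratings that users chose to give. Such data are missing-not-at-random (MNAR), and the training loss can misstate the loss of interest. Inverse propensity weighting corrects this if the observation probabilities are known [3], which is seldom the case.

Saito [1] avoided propensities by treating the task as domain adaptation from the MNAR mechanism to a missing-completely-at-random (MCAR) one. Saito and Nomura [2] later treated infinite classes with a related divergence. Two difficulties remain. Both divergences are maxima over predictors, and the accompanying algorithms only approximate them heuristically. Both bounds also decay no faster than $M^{-1/2}$, even when the model fits the ratings exactly.

We address both difficulties for matrix factorization, the model used in [1, 2]. The main loss is the mean absolute error (MAE). Of the two losses named in [1], it is the one that obeys the triangle inequality needed there. Our contributions are as follows.

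- We prove a propensity-independent bound whose additive term is computable in polynomial time and which has no capacity term (Theorem 1).
- We show that this term is always at most a rank-dependent multiple of the $\mathcal H\Delta\mathcal H$-divergence. It can be of order $(m+n)/M$, a rate the divergence cannot reach (Propositions 1 and 2).
- We prove matching lower bounds for its coefficient, and a low-degree lower bound (Theorem 2 and Proposition 3).

## 2 Preliminaries

This section fixes the model and recalls the bound to be improved.

### 2.1 Notation and Formulation

Let $\mathcal D=[m]\times[n]$, and let $R\in\mathbb R^{m\times n}$ be an arbitrary rating matrix. The observation matrix $O$ has independent Bernoulli entries with means $P_{ui}\in[0,1]$. The propensity matrix $P$ is unknown and may depend on $R$. As in [1], the sample size $M$ is treated as known. We define it as $M=\sum P_{ui}$, which is compatible with independence.

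The loss $\ell$ is symmetric and obeys the triangle inequality. It takes values in $[0,\Delta]$ on a set containing all ratings and predictions. For a weight matrix $W\ge0$, put
$$\mathcal L_W(A,B)=\sum_{(u,i)\in\mathcal D}W_{ui}\,\ell(A_{ui},B_{ui}),\qquad \mathcal L_W(A)=\mathcal L_W(A,R).$$
Let $J$ be the all-ones matrix and $Q=J/|\mathcal D|$. The ideal and naive losses are $\mathcal L_{\rm ideal}=\mathcal L_Q$ and $\widehat{\mathcal L}_{\rm naive}=\mathcal L_{O/M}$. For a class $\mathcal H$ of predictions, the joint error is
$$\lambda=\min_{A\in\mathcal H}\{\mathcal L_Q(A)+\mathcal L_{P/M}(A)\},$$
and we assume that some $R^*$ attains it.

Let $\mathcal M_r$ be the set of matrices of rank at most $r$ with entries in $[-\Delta/2,\Delta/2]$. MAE means $\ell(x,y)=|x-y|$ with ratings in the same interval.

Matrix inequalities, $|X|$ and the product $X\circ Y$ are entrywise, and $\langle X,Y\rangle=\sum X_{ui}Y_{ui}$. Positive constants $c,C$ are absolute, and $c_r,C_r$ depend only on $r$. Their values may change between occurrences.

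### 2.2 The Existing Bound

The $\mathcal H\Delta\mathcal H$-divergence is
$$d_{\mathcal H\Delta\mathcal H}(O',O)=\sup_{A,B\in\mathcal H}\big|\mathcal L_{O'/M}(A,B)-\mathcal L_{O/M}(A,B)\big|.$$
Let $O_{\rm MCAR}$ be drawn independently with propensity matrix $MQ$. For finite $\mathcal H$, Theorem 1 of [1] states that, with probability at least $1-\delta$,
$$\mathcal L_{\rm ideal}(\widehat R)\le\widehat{\mathcal L}_{\rm naive}(\widehat R)+d_{\mathcal H\Delta\mathcal H}(O_{\rm MCAR},O)+\lambda+\frac\Delta M\left(\sqrt{\frac{|\mathcal D|}2\log\frac{4|\mathcal H|}\delta}+\sqrt{2|\mathcal D|\log\frac{8|\mathcal H|^2}\delta}\right).\tag{1}$$
We compare against the more favourable quantity $d^\star(O)=d_{\mathcal H\Delta\mathcal H}(MQ,O)$. By Jensen's inequality, it is at most the mean over $O_{\rm MCAR}$ of the divergence in (1).

## 3 Proposed Method

We derive the bound first and then the training procedure it suggests. Proofs are deferred to the supplementary materials.

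### 3.1 Theoretical Bound

We begin by allowing a multiplicative factor in the divergence.

**Definition 1.** (Scaled divergence) A matrix $W$ is *$\kappa$-admissible*, for $\kappa\ge1$, if $0\le W\le\kappa O/M$. For $\gamma\ge1$, let
$$d_\gamma(W)=\sup_{A,B\in\mathcal H}\{\mathcal L_Q(A,B)-\gamma\mathcal L_W(A,B)\}.$$

**Lemma 1.** For $\delta\in(0,1)$, put
$$\xi=\min\left\{\sqrt{\frac{2\Delta\lambda\log(1/\delta)}M}+\frac{\Delta\log(1/\delta)}{3M},\ \ \frac\Delta M\sqrt{\frac{|\mathcal D|}2\log\frac1\delta}\right\}.$$
With probability at least $1-\delta$, for all $\widehat R\in\mathcal H$, all $\gamma,\kappa\ge1$ and all $\kappa$-admissible $W$,
$$\mathcal L_{\rm ideal}(\widehat R)\le\gamma\big(\mathcal L_W(\widehat R)+\kappa(\lambda+\xi)\big)+d_\gamma(W).$$

This is the usual triangle-inequality argument [7]. The work lies in bounding $d_\gamma(W)$ by a computable quantity. Write $\|E\|_G=\max\sum E_{ui}\langle a_u,b_i\rangle$, where the maximum is over unit vectors $a_u,b_i\in\mathbb R^{m+n}$.

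**Definition 2.** (Imbalance) Let
$$\tau(W)=\min_{E_1+E_2=Q-W}\big\{|\mathcal D|\,\|E_1\|_{\rm op}^2+\|E_2\|_G\big\},\qquad \tau_\kappa(O)=\min_{W\ \kappa\text{-admissible}}\tau(W).\tag{2}$$

The spectral norm enters squared, which is why we call the bound second-order.

A *product weight* is a matrix $T=pq^\top$, where $p,q$ are strictly positive probability vectors. For example, $Q$ is one. Let $\|Y\|_{2,T}$ and $\|Y\|_{*,T}$ be the Frobenius and nuclear norms of $D_p^{1/2}YD_q^{1/2}$, where $D_p=\operatorname{diag}(p)$.

**Lemma 2.** For every $\tau>\tau(W)$ there are a product weight $T$ and numbers $\sigma,\epsilon\ge0$ with $\sigma^2+\epsilon\le\tau$ such that, for all $Y$,
$$\langle Q-W,Y\rangle\le\sigma\|Y\|_{*,Q}+\epsilon\|Y\|_{*,T}.$$

The loss matrix $|A-B|$ can have large rank even when $A$ and $B$ have small rank. The key step is to approximate it from below, with relative error, by a matrix of small nuclear norm.

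**Lemma 3.** Let $X$ have rank at most $2r$, let $T$ be a product weight, and let $K\ge0$ be an integer. There is a matrix $Y\le|X|$ such that
$$\langle Q,|X|-Y\rangle\le C_r4^{-K}\langle Q,|X|\rangle,\qquad \|Y\|_{*,S}\le C_r\|X\|_{2,S}\sum_{k=0}^K2^{(r-2)k}\quad\text{for } S\in\{Q,T\}.$$

The sum behaves differently for $r=1$, $r=2$ and $r\ge3$. Accordingly, for $0<\eta\le1$ define
$$\phi_1(\eta)=\frac1\eta,\qquad \phi_2(\eta)=\frac{\log^2(2/\eta)}\eta,\qquad \phi_r(\eta)=\frac1{\eta^{r-1}}\quad(r\ge3).$$

**Theorem 1.** (Second-Order Propensity-Independent Bound) With probability at least $1-\delta$, the following hold simultaneously for all $\widehat R\in\mathcal H$, $\kappa\ge1$, $\kappa$-admissible $W$ and $\eta\in(0,1]$. Write
$$a=\mathcal L_W(\widehat R)+\kappa(\lambda+\xi),\qquad\text{so that}\qquad a\le\kappa\big(\widehat{\mathcal L}_{\rm naive}(\widehat R)+\lambda+\xi\big).$$

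(i) For MAE and $\mathcal H\subseteq\mathcal M_r$,
$$\mathcal L_{\rm ideal}(\widehat R)\le(1+\eta)\,a+C_r\,\phi_r(\eta)\,\Delta\,\tau(W),\tag{3}$$
$$\mathcal L_{\rm ideal}(\widehat R)\le\sqrt{8r}\;a+4r^2\Delta\,\tau(W).\tag{4}$$

(ii) If $\ell$ is $L$-Lipschitz in each argument and $\mathcal H\subseteq\mathcal M_r$ with $r\ge2$, then
$$\mathcal L_{\rm ideal}(\widehat R)\le a+C_r(1+L)\Delta\,\tau(W)^{1/(2r)}.$$

(iii) For every class and loss,
$$\mathcal L_{\rm ideal}(\widehat R)\le\widehat{\mathcal L}_{\rm naive}(\widehat R)+\lambda+\xi+d^\star(O).$$
This part implies (1).

Part (i) is the main result. Part (iii) is elementary and serves as a baseline that is already stronger than (1). For $r\ge3$, optimizing $\eta$ in (3) gives a form with leading coefficient one:
$$\mathcal L_{\rm ideal}(\widehat R)\le a+C_r\Big(a^{1-1/r}\big(\Delta\tau(W)\big)^{1/r}+\Delta\tau(W)\Big).$$

### 3.2 Algorithm

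By the dual formula (6) below, problem (2) is a semidefinite program of polynomial size. It involves neither the ratings nor the propensities. Any feasible point gives a valid bound, so an approximate solution suffices.

**Algorithm 1** Certified Weighted Matrix Factorization

```
Input: observed ratings, pattern O, rank r, weight cap κ.
1. Solve (2) to obtain weights W and the value τ(W).
2. Fit a prediction in M_r by reducing the weighted MAE L_W.
Output: the prediction, its weighted MAE, and τ(W).
```

Each step minimizes one of the two controllable terms in (3) and (4), so no surrogate discriminator is needed. Step 2 is nonconvex, and we do not claim to solve it globally. The bound holds for whichever element of $\mathcal M_r$ it returns.

## 4 Theoretical Evaluation

We compare the new term with the divergence and then show that its coefficient is optimal. The loss is MAE throughout this section.

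### 4.1 Comparison with the Divergence

**Proposition 1.** Suppose $\mathcal H$ contains $\frac\Delta2st^\top$ for all sign vectors $s,t$, as $\mathcal M_r$ does. Let $M_i=\sum_uO_{ui}$. For every $O$ and $\kappa\ge1$,
$$\Delta\tau_\kappa(O)\le4d^\star(O),\qquad d^\star(O)\ge\frac\Delta2\sum_i\Big|\frac{M_i}M-\frac1n\Big|.$$
If $M\le|\mathcal D|/2$, then also $d^\star(O)\ge\frac\Delta{16}\min\{1,\sqrt{\max(m,n)/M}\}$.

**Proposition 2.** Fix $\kappa\ge1$ and let $p_0=M/(\kappa|\mathcal D|)$. For any fixed $P'$ with $0\le P'\le\min(P,2p_0J)$, with probability at least $1-2/(m+n)$,
$$\sqrt{\tau_\kappa(O)}\le\frac{\|J-P'/p_0\|_{\rm op}}{\sqrt{|\mathcal D|}}+C\sqrt{\frac{\kappa(m+n)}M}.$$

Let $\beta_\kappa$ be the fraction of pairs with $P_{ui}<p_0$. Taking $P'=\min(P,p_0J)$ and bounding by the Frobenius norm gives $\tau_\kappa(O)\le2\beta_\kappa+C\kappa(m+n)/M$. By (3) with $\eta=1$, with probability at least $1-\delta-2/(m+n)$, every $\widehat R\in\mathcal H\subseteq\mathcal M_r$ then satisfies
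$$\mathcal L_{\rm ideal}(\widehat R)\le2\kappa\big(\widehat{\mathcal L}_{\rm naive}(\widehat R)+\lambda+\xi\big)+C_r\Delta\Big(\beta_\kappa+\frac{\kappa(m+n)}M\Big).\tag{5}$$

For $\mathcal H=\mathcal M_r$ with fixed $r$, the comparison is as follows.

- On every pattern, (3) with $\kappa=\eta=1$ and optimal $W$ is within a constant factor of part (iii).
- Suppose $R\in\mathcal M_r$ and every propensity is at least $1/\kappa$ of the average. At fixed confidence, (5) gives every interpolating predictor an error of order $\kappa\Delta(m+n)/M$.
- On the same sparse data, the divergence is at least of order $\Delta\sqrt{(m+n)/M}$. If item popularity is non-uniform by a constant amount, the divergence stays of order $\Delta$.

When $a$ is large, part (iii) can be the smaller bound. Theorem 1 allows taking the minimum.

### 4.2 Optimality

**Theorem 2.** For every $r\ge1$ there is $\eta_r>0$ with the following property. Fix $\eta\le\eta_r$ and $\alpha\ge\phi_r(\eta)/\eta$, and let $m=n\to\infty$. There is a random triple $(P,R,\widehat R)$, with $R,\widehat R\in\mathcal M_r$ and all $P_{ui}\in[\frac\alpha{2n},\frac{3\alpha}{2n}]$, such that $O$ drawn from $P$ satisfies both claims below.

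(i) With probability tending to one,
$$\tau_1(O)\le\frac C\alpha\qquad\text{and}\qquad\mathcal L_{\rm ideal}(\widehat R)\ge(1+\eta)\widehat{\mathcal L}_{\rm naive}(\widehat R)+c_r\phi_r(\eta)\frac\Delta\alpha.$$

(ii) Let $O_0$ have i.i.d. Bernoulli$(\alpha/n)$ entries. There is a constant $C(\alpha)$, independent of $n$, such that every polynomial $f$ of degree at most $cn/\alpha^2$ satisfies
$$|\mathbb Ef(O)-\mathbb Ef(O_0)|\le C(\alpha)\sqrt{\operatorname{Var}f(O_0)}.$$

For $\mathcal H=\mathcal M_r$ we have $\lambda=0$ and $\xi\to0$ here. Part (i) therefore shows that $\phi_r(\eta)$ in (3) is optimal up to a factor depending on $r$, including the logarithm at rank two.

Part (ii) concerns other possible certificates. Suppose a procedure always outputs an upper bound on $d_{1+\eta}(O/M)$, and on MCAR patterns outputs less than $c_r\phi_r(\eta)\Delta/\alpha$ with probability tending to one. It would distinguish $O$ from $O_0$. Part (ii) is the standard low-degree evidence that this cannot be done efficiently. It is not an unconditional hardness theorem.

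The coefficient $r^2$ in (4) also has the right order, whatever factor multiplies $a$.

**Proposition 3.** Let $r=2^k$ with $k$ odd. There are arbitrarily large deterministic patterns $O=P$ and matrices $R,\widehat R\in\mathcal M_r$ with
$$\tau_1(O)\le16/r^2,\qquad\widehat{\mathcal L}_{\rm naive}(\widehat R)=0,\qquad\mathcal L_{\rm ideal}(\widehat R)=\Delta/2.$$

## 5 Related Work

### 5.1 Propensity-based Recommendation

Schnabel et al. [3] analyse inverse propensity weighting, and Ma and Chen [4] estimate propensities under a nuclear-norm assumption. Wang et al. [5] avoid a propensity model by choosing weights that balance the pattern in spectral norm. Step 1 of Algorithm 1 follows their idea and the reweighting of Cheng and Ge [17]. The guarantees in [5], and recent ones under informative missingness [6], concern particular estimators under stochastic noise. Theorem 1 concerns all predictors in the class and arbitrary ratings.

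### 5.2 Unsupervised Domain Adaptation

The bounds in [1, 2] descend from [7, 8]. Reweighting to reduce a discrepancy is due to [8], and multiplicatively relaxed divergences appear in [9]. Fast rates are not new in themselves, since localized discrepancies can give them [10, 11]. Those quantities are still suprema over hypotheses, and we know of no efficient way to evaluate them for matrix factorization. Certifying a discrepancy through sandwiching approximations is studied for classification in [12].

### 5.3 Matrix Completion from Fixed Patterns

The closest technical work bounds the squared error through spectral or factorization norms of the pattern [13–16]. Consider a regular pattern with normalized second singular value $\sigma$, and a noiseless $R\in\mathcal M_r$. Heiman, Schechtman and Shraibman [13] obtain mean squared error $O(r\Delta^2\sigma)$. The spectral estimator of [16] obtains $O(r^2\Delta^2\sigma^2)$, which implies MAE $O(r\Delta\sigma)$.

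Since $\tau_1(O)\le\sigma^2$ in this case, the deterministic inequality behind (4) gives MAE at most $4r^2\Delta\sigma^2$ for every interpolant in $\mathcal M_r$. Those works supply efficient estimators, whereas we supply an efficient certificate.

Two proof ideas come from the approximation of zonoids. Lemma 3 combines small diameter with few sign changes, as in Matoušek [18]. The lower bound uses the high-frequency content of the absolute value, as in Bourgain, Lindenstrauss and Milman [19]. Theorem 2(ii) follows the quiet-planting method of [20].

## 6 Conclusion

For matrix factorization with MAE, the divergence in Saito's bound can be replaced by a computable second-order term. We determined the order of its best coefficient for every fixed rank.

The joint error $\lambda$ remains unobservable, as in [1]. The constant in (3) grows quickly with $r$, and we make no claim that the bounds are numerically small on benchmark data. We do not know whether the factor $\sqrt{8r}$ in (4) can be made an absolute constant while the other coefficient stays polynomial in $r$.

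# Supplementary Materials

## A Omitted Proofs

### A.1 Proof of Lemma 1

*Proof.* The independent variables $O_{ui}\ell(R^*_{ui},R_{ui})/M$ lie in $[0,\Delta/M]$. Their second moments sum to at most $\Delta\lambda/M$. Apply Bernstein's or Hoeffding's inequality, according to which term attains the minimum in $\xi$. With probability at least $1-\delta$,
$$\mathcal L_{O/M}(R^*)\le\mathcal L_{P/M}(R^*)+\xi.$$
The triangle inequality, used twice, gives
$$\mathcal L_Q(\widehat R)\le\mathcal L_Q(R^*)+\mathcal L_Q(\widehat R,R^*)\le\mathcal L_Q(R^*)+\gamma\mathcal L_W(\widehat R)+\gamma\mathcal L_W(R^*)+d_\gamma(W).$$
The claim follows from $\mathcal L_W(R^*)\le\kappa\mathcal L_{O/M}(R^*)$ and $\gamma\kappa\ge1$. ∎

### A.2 Proof of Lemma 2

*Proof.* The semidefinite program defining $\|E\|_G$ is strictly feasible, so duality gives
$$\|E\|_G=\min\left\{\tfrac12\Big(\sum_uv_u+\sum_iw_i\Big):\begin{pmatrix}D_v&-E\\-E^\top&D_w\end{pmatrix}\succeq0\right\}.\tag{6}$$
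Increase an optimal pair $v,w$ slightly so that it is strictly positive. Then $\|D_v^{-1/2}ED_w^{-1/2}\|_{\rm op}\le1$. Normalize $v,w$ and use the AM–GM inequality. For every $\epsilon>\|E\|_G$, this gives strictly positive probability vectors $p,q$ with
$$E=D_p^{1/2}ZD_q^{1/2},\qquad\|Z\|_{\rm op}\le\epsilon.\tag{7}$$

Take an optimal split in (2), and put $\sigma=\sqrt{|\mathcal D|}\,\|E_1\|_{\rm op}$ and $\epsilon=\tau-\sigma^2>\|E_2\|_G$. Apply (7) to $E_2$ and set $T=pq^\top$. Duality of the spectral and nuclear norms gives $\langle E_1,Y\rangle\le\sigma\|Y\|_{*,Q}$ and $\langle E_2,Y\rangle\le\epsilon\|Y\|_{*,T}$. ∎

### A.3 Proof of Lemma 3

We use two known facts.

- If $f_0$ is a fixed function and $f$ ranges over a $v$-dimensional space of functions, then the sets $\{f_0+f\ge0\}$ have VC dimension at most $v$ [22].
- Let a family of sets have VC dimension at most $v$, let $\nu$ be a probability measure, and let $0<\varepsilon\le1$. A subfamily whose pairwise symmetric differences all have measure above $\varepsilon$ has at most $e(v+1)(2e/\varepsilon)^v$ members [21].

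*Proof.* Assume $X\ne0$. Let $V$ be its row space, $d=\dim V\le2r$, and $\mu=\langle Q,|X|\rangle$. Write $X_u$ for row $u$.

**Step 1: three bases.** A basis $f_1,\dots,f_d$ of $V$ gives each $x\in V$ a coordinate vector $c(x)\in\mathbb R^d$. With $y_i=(f_1(i),\dots,f_d(i))$, we have $x(i)=\langle c(x),y_i\rangle$. Norms of these vectors are Euclidean.

The first basis is an Auerbach basis for the norm $\frac1n\sum_i|x(i)|$. Thus each basis vector has norm one, and each coordinate of $x$ is at most the norm of $x$ in absolute value. For this basis,
$$\frac1n\sum_i\|y_i\|\le d,\qquad\frac1m\sum_u\|c(X_u)\|\le\sqrt d\,\mu.\tag{8}$$
For each $S=pq^\top\in\{Q,T\}$ we also take a basis orthonormal in $L^2(q)$. For that basis,
$$\sum_iq_i\|y_i\|^2=d,\qquad\sum_up_u\|c(X_u)\|^2=\|X\|_{2,S}^2.\tag{9}$$

**Step 2: nets.** To each basis attach two probability measures on the dual space $V^*$.

- The *item measure* picks the evaluation $x\mapsto x(i)$. Its probability is proportional to $\|y_i\|$ for the first basis, and to $q_i\|y_i\|^2$ for the other two.
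- The *Gaussian measure* picks $x\mapsto\langle c(x),G\rangle$, where $G$ is standard Gaussian.

Let $\nu$ be the average of these six measures. Put $A_x=\{f\in V^*:f(x)\ge0\}$, and give $V$ the pseudometric $\nu(A_x\triangle A_z)$.

Positive scaling of $x$ does not change $A_x$, so we may scale its first coordinate to $1$, $0$ or $-1$. The sets $A_x$ therefore form three families of VC dimension at most $d-1$. For $k\ge0$, a maximal set of nonzero rows at pairwise distance above $2^{-k}$ has at most
$$N_k=3ed\,(2e\,2^k)^{d-1}$$
members. Assign to each nonzero row $X_u$ a member $z_u^k$ at distance at most $2^{-k}$.

**Step 3: approximations.** With $\operatorname{sgn}0=1$, define
$$Y^k_{ui}=X_{ui}\operatorname{sgn}\big(z^k_u(i)\big),$$
and leave zero rows equal to zero. Then $Y^k\le|X|$. Rows with the same representative lie in a common $d$-dimensional space, so $\operatorname{rank}Y^k\le dN_k$.

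Let $B^k=|X|-Y^k$, and let $F_u$ be the set of items where $X_u$ and $z_u^k$ have different signs. Then $B^k_{ui}=2|X_{ui}|$ for $i\in F_u$, and $B^k_{ui}=0$ otherwise.

Each of the six measures gives $A_{X_u}\triangle A_{z_u^k}$ mass at most $6\cdot2^{-k}$. In particular, each item measure gives $F_u$ at most this mass.

Fix any of the three bases, and let $\hat x,\hat z$ be the unit vectors along $c(X_u),c(z_u^k)$. The Gaussian mass equals the angle between them divided by $\pi$. Hence $\|\hat x-\hat z\|\le6\pi2^{-k}$. For $i\in F_u$ we have $\langle\hat x,y_i\rangle\langle\hat z,y_i\rangle\le0$, and so $|\langle\hat x,y_i\rangle|\le|\langle\hat x-\hat z,y_i\rangle|$. Therefore, in each basis,
$$B^k_{ui}\le12\pi\,2^{-k}\,\|c(X_u)\|\,\|y_i\|\,\mathbf 1\{i\in F_u\}.$$
Sum this using (8), and sum its square using (9). The bound on the item measures of $F_u$ gives
$$\langle Q,B^k\rangle\le72\pi d^{3/2}4^{-k}\mu,\qquad\|B^k\|_{2,S}^2\le864\pi^2d\,8^{-k}\|X\|_{2,S}^2.\tag{10}$$

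**Step 4: summing over scales.** Take
$$Y=Y^K=Y^0+\sum_{k=1}^K(Y^k-Y^{k-1}).$$
The first claim is contained in (10). The increment $Y^k-Y^{k-1}=B^{k-1}-B^k$ has rank at most $2dN_k$. The nuclear norm is at most the square root of the rank times the Frobenius norm, so
$$\|Y^k-Y^{k-1}\|_{*,S}\le C_r2^{k(d-1)/2}2^{-3k/2}\|X\|_{2,S}\le C_r2^{(r-2)k}\|X\|_{2,S}.$$
Likewise $\|Y^0\|_{*,S}\le\sqrt{dN_0}\,\|X\|_{2,S}$. Adding these bounds proves the second claim. ∎

### A.4 Proof of Theorem 1

*Proof.* By Lemma 1, it suffices to bound $d_\gamma(W)$ deterministically. Fix $\tau>\tau(W)$ and take $\sigma,\epsilon,T$ from Lemma 2. At the end we let $\tau\downarrow\tau(W)$. Fix $A,B\in\mathcal H$.

For part (i), put $X=A-B$, $\mu=\langle Q,|X|\rangle$ and $w=\langle W,|X|\rangle$. Since $|X|\le\Delta J$, we have $\|X\|_{2,Q}\le\sqrt{\Delta\mu}$ and $\|X\|_{2,T}\le\Delta$. Suppose that $Y\le|X|$ and $\|Y\|_{*,S}\le\Lambda\|X\|_{2,S}$ for $S\in\{Q,T\}$. Because $W\ge0$, Lemma 2 gives
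$$\langle Q,Y\rangle\le w+\Lambda\sigma\sqrt{\Delta\mu}+\Lambda\epsilon\Delta.\tag{11}$$

**Inequality (3).** In Lemma 3, take the least $K\ge0$ with $C_r4^{-K}\le\eta/4$. The sum there is bounded for $r=1$, at most $C\log(2/\eta)$ for $r=2$, and at most $C_r\eta^{-(r-2)/2}$ for $r\ge3$. So (11) holds with some $\Lambda\ge1$ satisfying $\Lambda^2/\eta\le C_r\phi_r(\eta)$, and its left side is at least $(1-\eta/4)\mu$.

Since $\Lambda\sigma\sqrt{\Delta\mu}\le\eta\mu/4+\Lambda^2\sigma^2\Delta/\eta$, we obtain
$$(1-\eta/2)\mu\le w+(\Lambda^2/\eta)\Delta\tau.$$
As $(1-\eta/2)^{-1}\le1+\eta$, it follows that $d_{1+\eta}(W)\le C_r\phi_r(\eta)\Delta\tau$.

**Inequality (4).** Let $d=2r$, and apply (7) to $X/|\mathcal D|$. The resulting $Z$ has rank at most $d$, so
$$\mu=\sum_{u,i}\sqrt{p_uq_i}\,|Z_{ui}|\le\|Z\|_F\le\sqrt d\,\|Z\|_{\rm op}.$$
Hence $\|X/|\mathcal D|\|_G\ge\mu/\sqrt d$. Choose unit vectors $a_u,b_i$ attaining this norm, and set $Y_{ui}=\langle a_u,b_i\rangle X_{ui}$. Then $Y\le|X|$ and $\langle Q,Y\rangle\ge\mu/\sqrt d$.

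Entrywise multiplication by $\langle a_u,b_i\rangle$ sends a rank-one matrix $fg^\top$ to $(\langle f_ua_u,g_ib_i\rangle)_{u,i}$, whose nuclear norm is at most $\|f\|\|g\|$. By the singular value decomposition, this operation does not increase nuclear norms. Thus $\|Y\|_{*,S}\le\|X\|_{*,S}\le\sqrt d\,\|X\|_{2,S}$. Now (11) gives
$$\mu\le\sqrt d\,w+d\sigma\sqrt{\Delta\mu}+d\epsilon\Delta\le\sqrt d\,w+\tfrac12\mu+\tfrac12d^2\sigma^2\Delta+d\epsilon\Delta.$$
Since $2d\le d^2$, we conclude that $\mu\le\sqrt{8r}\,w+4r^2\Delta\tau$.

**Part (ii).** We may assume $\tau\le1$, because $d_1(W)\le\Delta$. The rows of $A$ lie in a sup-norm ball of radius $\Delta/2$ in a space of dimension at most $r$. By the volume bound, at most $(3\cdot2^k)^r$ of them form a $2^{-k}\Delta/2$-net for the rest. The same holds for $B$.

Let $F=(\ell(A_{ui},B_{ui}))$, and let $F^k$ be the same matrix after each row of $A$ and $B$ is replaced by its net point. Then $F^k$ has at most $(3\cdot2^k)^{2r}$ distinct rows, and $|F-F^k|\le L\Delta2^{-k}J$.

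Put $Y=F^K-L\Delta2^{-K}J$, so that $Y\le F$. Summing over scales as in Step 4 gives $\|Y\|_{*,S}\le C_r(1+L)\Delta2^{(r-1)K}$. Since $\sigma+\epsilon\le2\sqrt\tau$, Lemma 2 yields
$$\langle Q-W,F\rangle\le2L\Delta2^{-K}+C_r(1+L)\Delta2^{(r-1)K}\sqrt\tau.$$
Choose $2^K$ within a factor two of $\tau^{-1/(2r)}$.

**Part (iii).** Take $\gamma=\kappa=1$ and $W=O/M$, and note that $d_1(W)\le d^\star(O)$.

To recover (1), use this part at level $\delta/2$. Hoeffding's inequality and a union bound over pairs show that, with probability at least $1-\delta/2$,
$$d^\star(O)\le d_{\mathcal H\Delta\mathcal H}(O_{\rm MCAR},O)+\frac\Delta M\sqrt{\frac{|\mathcal D|}2\log\frac{4|\mathcal H|^2}\delta}.$$
This remainder and $\xi$ are at most the two remainders in (1). ∎

### A.5 Proof of Proposition 1

*Proof.* Let $E=Q-O/M$ and $b=\max_{s,t}s^\top Et$, where $s,t$ are sign vectors. The pairs $A=\frac\Delta2J$, $B=\pm\frac\Delta2st^\top$ give
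$$\langle E,|A-B|\rangle=\tfrac\Delta2\big(\langle E,J\rangle\mp s^\top Et\big).$$
Hence $d^\star(O)\ge\Delta b/2$. Grothendieck's inequality gives $\tau_\kappa(O)\le\|E\|_G\le2b$, which proves the first claim. Taking $s$ to be all ones proves the second.

For the third, let $k_u=\sum_iO_{ui}$ and suppose $b<1/4$. We have $b\ge\sum_u|1/m-k_u/M|$, so at least $m/2$ users have $k_u\ge M/(2m)$. Every observed entry has $|E_{ui}|\ge1/(2M)$. Khintchine's inequality for uniformly random $t$ gives
$$b\ge\frac1{\sqrt2}\sum_u\|E_u\|_2\ge\frac1{\sqrt2}\cdot\frac m2\cdot\frac{\sqrt{M/(2m)}}{2M}=\frac18\sqrt{\frac mM}.$$
The same argument applies to items. ∎

### A.6 Proof of Proposition 2

We use Theorem 2.1 of [23]. Consider a graph on $N$ vertices with independent edges, adjacency matrix $A$, and $b=N\max\mathbb EA_{jk}$. With probability at least $1-1/N$, the following holds. If the edges meeting any set of at most $10N/b$ vertices are deleted, the resulting matrix $A'$ satisfies $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt b+\sqrt{b'})$, where $b'$ is its maximum degree.

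*Proof.* Thin $O$ independently to obtain $O'\le O$ with means $P'$. View $O'$ as a bipartite graph on $N=m+n$ vertices, so that $b\le2Np_0$. We claim that, with the stated probability, some $O''$ with $0\le O''\le O$ satisfies $\|O''-P'\|_{\rm op}\le C\sqrt b$.

If $b<1$, take $O''=0$. Otherwise use the Chernoff bound $\Pr(Z\ge x)\le(e\,\mathbb EZ/x)^x$. A given vertex has degree above $8b$ with probability at most $e^{-8b}$. User degrees are independent, so more than $5N/b$ users have such a degree with probability at most $(ebe^{-8b}/5)^{5N/b}\le e^{-35N}$. The same holds for items. Deleting the edges at these vertices proves the claim, with failure probability at most $1/N+2e^{-35N}\le2/N$.

The matrix $W=\kappa O''/M$ is admissible, and $Q-W=(J-O''/p_0)/|\mathcal D|$. Taking $E_2=0$ gives
$$\sqrt{\tau(W)}\le\frac{\|J-P'/p_0\|_{\rm op}}{\sqrt{|\mathcal D|}}+C\sqrt{\frac N{p_0|\mathcal D|}}.\qquad∎$$

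### A.7 Proof of Theorem 2

Operator norms of kernels below are taken between the $L^2$ spaces of the underlying probability measures. A kernel is *centred* if its mean in either variable is zero for every value of the other.

**Lemma 4.** For $\eta\le\eta_r$ there are kernels $A,B,g$ on a product of two finite probability spaces with the following properties. The kernels $A,B$ have rank at most $r$, the kernel $g$ is centred, all three are bounded by $1/2$ in absolute value, and
$$\mathbb E\big[g\,|A-B|\big]\le-2\eta,\qquad\|g\|_{\rm op}^2\le C_r\,\eta/\phi_r(\eta).$$

*Proof.* For $r=1$, take uniform signs $x,y$, and set $A=1/2$, $B=-xy/2$ and $g=-4\eta xy$.

Let $r\ge2$. Take $x=(s,v)$ and $y=(t,w)$ independent and uniform on $[-1,1]\times[-1,1]^{2r-2}$. With $\theta=1/(4r)$, put
$$Z=s+\theta\big(t+\langle v,w\rangle\big).$$
This is a sum of $2r$ rank-one terms. Splitting them into two groups of $r$ gives $Z/3=A-B$ with $|A|,|B|\le1/2$. The density of $Z$ is at most $1/2$, and it equals $1/2$ on $[-1/2,1/2]$.

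*Correlation.* Fix a nonzero, real, even Schwartz function $\psi$ whose Fourier transform $\widehat\psi$ is nonnegative and supported in $\{1<|\omega|<2\}$. The identity $|z|=\frac1\pi\int(1-\cos\omega z)\,\omega^{-2}d\omega$ gives
$$\int\psi(z)|z|\,dz=-\frac1\pi\int\widehat\psi(\omega)\,\omega^{-2}d\omega<0.$$
By a change of variables and dominated convergence, $4^k\,\mathbb E[\psi(2^kZ)|Z|]$ tends to half of this negative number. It is therefore at most $-c$ for all $k\ge k_0$, where $k_0$ depends only on $r$. Define
$$F(z)=\sum_{k=k_0}^K2^{r(k-K)}\psi(2^kz),\qquad g_0=F(Z),\qquad S_K=\sum_{k=k_0}^K2^{(r-2)k}.$$
Then $|g_0|\le C$ and $\mathbb E[g_0|Z|]\le-c\,2^{-rK}S_K$.

*Operator norm.* The summands of $F$ have disjoint Fourier supports, so $|\widehat F(\omega)|\le C2^{-rK}|\omega|^{r-1}$. Let $f,h$ be square-integrable functions on the box, extended by zero. Put $\tilde f(\omega,v)=\int f(s,v)e^{\mathrm i\omega s}ds$, and define $\tilde h$ likewise. Fourier inversion gives
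$$\iint g_0\,f\,h\,dx\,dy=\frac1{2\pi}\int\widehat F(\omega)\iint e^{\mathrm i\theta\omega\langle v,w\rangle}\tilde f(\omega,v)\,\tilde h(\theta\omega,w)\,dv\,dw\,d\omega.$$
By Plancherel's theorem in $\mathbb R^{2r-2}$, the inner integral has modulus at most
$$\big(2\pi/(\theta|\omega|)\big)^{r-1}\,\|\tilde f(\omega,\cdot)\|_2\,\|\tilde h(\theta\omega,\cdot)\|_2.$$
The powers of $|\omega|$ cancel. Cauchy–Schwarz and Plancherel in $\omega$ then give $\|g_0\|_{\rm op}\le C_r2^{-rK}$.

*Centring.* Let $\Pi$ be the projection that subtracts the mean. The kernel $\Pi g_0\Pi$ is centred, is bounded by $4\|g_0\|_\infty$, and has operator norm at most $\|g_0\|_{\rm op}$. The difference
$$g_0-\Pi g_0\Pi=(I-\Pi)g_0+\Pi g_0(I-\Pi)$$
is a sum of two kernels of rank at most one. Its $L^2$ norm is therefore at most $2\|g_0\|_{\rm op}$.

Since $S_K\to\infty$, centring removes at most half of the correlation when $K$ is large. After rescaling by a constant, we obtain a centred $g$ with
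$$|g|\le\tfrac12,\qquad\|g\|_{\rm op}\le C_r2^{-rK},\qquad\mathbb E[g|A-B|]\le-\Gamma_K,\quad\text{where }\Gamma_K=c_r2^{-rK}S_K.$$

*Choice of $K$.* We have $\Gamma_K\to0$. Take the largest $K$ with $\Gamma_K\ge3\eta$. It exists and is large when $\eta_r$ is small. Since $\Gamma_K\le2^r\Gamma_{K+1}$, we get $2^{-rK}S_K\le C_r\eta$. In particular $4^{-K}\le C_r\eta$.

For $r\ge3$, this gives $\|g\|_{\rm op}^2\le C_r\eta^r$. For $r=2$, it gives $S_K=K-k_0+1\ge c\log(2/\eta)$, and hence $\|g\|_{\rm op}\le C\eta/\log(2/\eta)$. These are the required bounds.

*Discretization.* Partition both boxes into fine grids. Replace $g$ by its cell averages, and $A,B$ by their values at cell centres. This preserves the rank bounds, the centring and the norm bounds. By uniform continuity of $A-B$, the correlation is at most $-2\eta$ on a fine enough grid. ∎

*Proof of Theorem 2.* We use the following case of Theorem 3.2 of [24]. Let $G$ be a centred kernel with $|G|\le1$, and let $(\zeta_u)$ and $(\zeta'_i)$ be independent i.i.d. sequences. There is an absolute $K_0\ge1$ such that, for $t\ge2$,
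$$\Big\|\sum_{u,i\le n}G(\zeta_u,\zeta_i')\Big\|_{L^t}\le K_0\big(n\sqrt t+nt\|G\|_{\rm op}+t^{3/2}\sqrt n+t^2\big).\tag{12}$$

Put $c_0=1/(24eK_0)$ and $\rho=c_0\phi_r(\eta)/(C_r\eta\alpha)$, where $C_r\ge1$ is the constant in Lemma 4. Then $\rho\le1$. Multiply the probabilities in the user space of Lemma 4 by $\rho$, and add one point of mass $1-\rho$ on which $A=B=g=0$. The extended kernel $g$ is centred, and
$$\alpha\|g\|_{\rm op}^2\le c_0,\qquad\mathbb E|A-B|\le\rho,\qquad\mathbb E[g|A-B|]\le-2\rho\eta.$$
Draw user types $x_u$ and item types $y_i$ independently from the two spaces. With $p=\alpha/n$, set
$$\widehat R_{ui}=\Delta A(x_u,y_i),\qquad R_{ui}=\Delta B(x_u,y_i),\qquad P_{ui}=p\big(1+g(x_u,y_i)\big).$$

**Part (i).** There are finitely many types, and their frequencies converge in probability. Hence $M/(\alpha n)\to1$ and, with $p_0=M/n^2$, we have $\|J-P/p_0\|_{\rm op}/n\to\|g\|_{\rm op}$. Apply Proposition 2 conditionally on the types, with $\kappa=1$ and $P'=P$. It gives $\tau_1(O)\le C/\alpha$ with probability tending to one.

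The naive loss has conditional variance at most $\Delta^2/M$. Therefore $\mathcal L_{\rm ideal}(\widehat R)-(1+\eta)\widehat{\mathcal L}_{\rm naive}(\widehat R)$ converges in probability to
$$\Delta\Big(-\eta\,\mathbb E|A-B|-(1+\eta)\,\mathbb E[g|A-B|]\Big)\ge\Delta\rho\eta=\frac{c_0}{C_r}\,\phi_r(\eta)\frac\Delta\alpha.$$

**Part (ii).** For $I\subseteq\mathcal D$, let $\chi_I(O)=\prod_{(u,i)\in I}(O_{ui}-p)/\sqrt{p(1-p)}$. These polynomials form an orthonormal basis under the law of $O_0$. By Cauchy–Schwarz, it suffices to bound $\sum(\mathbb E\chi_I(O))^2$ over $1\le|I|\le c_0^2n/\alpha^2$.

We have
$$\mathbb E\chi_I(O)=\Big(\frac p{1-p}\Big)^{|I|/2}\,\mathbb E\prod_{(u,i)\in I}g(x_u,y_i),$$
which vanishes when $|I|=1$. Take an independent copy $x',y'$ of the types, and put
$$\Xi=\frac p{1-p}\sum_{u,i}g(x_u,y_i)\,g(x'_u,y'_i).$$
Expanding $\mathbb E\,\Xi^t$ gives a sum of squares indexed by $t$-tuples of entries. Keeping only tuples of distinct entries shows that
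$$\sum_{|I|=t}(\mathbb E\chi_I(O))^2\le\mathbb E\,\Xi^t/t!.$$

Apply (12) to $G=g\otimes g$, whose operator norm is $\|g\|_{\rm op}^2\le c_0/\alpha$. For $2\le t\le c_0^2n/\alpha^2$, using $\alpha\ge1$ and $p\le1/2$, we get
$$\|\Xi\|_{L^t}\le2K_0\alpha\sqrt t+6K_0c_0t.$$
Since $t!\ge(t/e)^t$, the required sum is at most
$$\sum_{t\ge2}\Big(\frac{2eK_0\alpha}{\sqrt t}+\frac14\Big)^t,$$
which is finite and independent of $n$. ∎

### A.8 Proof of Proposition 3

*Proof.* On the group $\mathbb F_r^2$, define the characters $\chi_z(a,b)=(-1)^{\operatorname{Tr}(az^3+bz)}$ for $z\in\mathbb F_r$, and let $w=\sum_z\chi_z$. For odd $k$ and $a\ne0$, it is known that $w(a,b)^2\in\{0,2r\}$ [25]. Parseval's identity gives $\sum_bw(a,b)^2=r^2$. So for each such $a$, exactly half of the values are nonzero.

Let the users be the pairs $(a,b)$ with $\operatorname{Tr}a=0$, and the items those with $\operatorname{Tr}a=1$. Thus $m=n=r^2/2$. The matrix $X_{ui}=w(u+i)=\sum_z\chi_z(u)\chi_z(i)$ has rank at most $r$. Set
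$$\widehat R=-R=\frac{\Delta X}{2\sqrt{2r}},\qquad O=J-\frac{X\circ X}{2r}.$$
Then $M=n^2/2$, the naive loss is $0$, and the ideal loss is $\Delta/2$.

For $z\ne z'$, the values $z+z'$ and $z^3+z'^3$ determine $zz'$, and hence the set $\{z,z'\}$. So every Fourier coefficient of $w^2-r=\sum_{z\ne z'}\chi_z\chi_{z'}$ is $0$ or $2$. The group matrix of $w^2-r$ therefore has operator norm $2r^2$, and $X\circ X-rJ$ is a submatrix of it.

Since $Q-O/M=(X\circ X-rJ)/(rn^2)$, we obtain $\tau_1(O)\le(2r/n)^2=16/r^2$. Repeating every user and item equally often preserves this bound and both losses, and makes $M$ arbitrarily large. ∎
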